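\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Consistency for the Random Forest
Out-Of-Bag Residual Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noise level of a regression model can be estimated by the sample variance
of the out-of-bag residuals of a random forest. A theorem of Ramosaj and Pauly
states that this estimator is asymptotically unbiased and $L_1$-consistent
whenever the forest is $L_2$-consistent. We prove the theorem in a few lines
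from the triangle inequality for the sample standard deviation. The proof
needs only second moments, gives a finite-sample bound, and does not use
independence between errors and covariates.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A random forest \cite{breiman} averages regression trees, each grown on a
resample of the data. Every observation is missed by some of the trees, and
these trees supply its out-of-bag (OOB) prediction. Mendez and Lohr
\cite{mendez} used the resulting residuals to estimate the residual variance
and studied their estimators by simulation. The corresponding guarantee is the
main result of Ramosaj and Pauly \cite[Theorem~1]{rp}: if the forest is
$L_2$-consistent, then the sample variance of the OOB residuals converges in
$L_1$ to the residual variance. Ramosaj \cite{ramosaj} later built on this
theorem to treat finite forests and prediction intervals. For general
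predictors, Amann, Leeb and Steinberger \cite{amann} estimate the prediction
error from leave-one-out residuals, assuming stability and moments of order
greater than two.

The proof in \cite{rp} treats the mean square and the squared mean of the
residuals separately. It expands the first and removes the cross terms by
conditioning. It expands the second into a double sum and bounds the diagonal
and off-diagonal terms. These computations give the limit of the estimator's
expectation. Convergence in $L_1$ also requires the mean square to
concentrate, a step that is not written out in the arXiv version, to which all
our references point.

Here we work with the standard deviation instead. It is a seminorm, so
replacing the true errors by the residuals moves it by at most the root mean
square error of the fitted regression values. This one inequality replaces
both expansions and gives $L_1$-convergence directly. Comparing a variance
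estimator with the ``oracle'' computed from the true errors is a standard
idea, see for example \cite{fan}, and the inequality is classical. Our
contribution is to observe that they suffice.

Section~2 fixes the model and the OOB prediction. Section~3 states the theorem
and adds a separate result on a second convention for OOB predictions, which
rests on the stability argument of Soloff, Barber and Willett
\cite{sbw1,sbw2}. The proofs are in the appendix and use no result of
\cite{rp}.

\section{Model Framework and Random Forest}

Let $\D_n=((\X_i,Y_i))_{i=1}^n$, $n\ge2$, consist of independent copies of a
pair $(\X,Y)\in[0,1]^p\times\R$, itself independent of $\D_n$, with
\begin{equation}\label{model}
Y=m(\X)+\epsilon,\qquad \E[m(\X)^2]<\infty,\qquad
\E[\epsilon]=0,\qquad \E[\epsilon^2]=\sigma^2<\infty.
\end{equation}
In \cite{rp}, $\epsilon$ is also assumed independent of $\X$. We will not need
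this.

The forest is that of \cite{rp,scornet}. Each tree is computed from a resample
of $a_n\le n$ observations, drawn uniformly with or without replacement. It is
grown to $t_n$ leaves by the CART criterion, with $m_{try}$ random candidate
directions at each node, and it predicts the mean of the resampled responses
in a leaf. A variable $\Theta$, independent of the data, records the resample
and the candidate directions. Writing $m_n(\x;\Theta,\D_n)$ for the tree, the
infinite forest is
\[
m_n(\x;\D_n)=\E_\Theta[m_n(\x;\Theta,\D_n)].
\]
Both are bounded in absolute value by $\max_{i\le n}|Y_i|$, hence square
integrable. The hypothesis of \cite{rp} is $L_2$-consistency:
\begin{equation}\label{cons}
r_n:=\E\big[(m_n(\X;\D_n)-m(\X))^2\big]\longrightarrow0
\qquad\text{as }n\to\infty.
\end{equation}

Let $\D_n^{-i}$ be the sample with its $i$-th pair deleted. The OOB prediction
at $\X_i$ is the prediction of the infinite forest on the remaining $n-1$
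observations,
\begin{equation}\label{oob}
m_n^{OOB}(\X_i)=m_{n-1}(\X_i;\D_n^{-i}).
\end{equation}
This is how $m_n^{OOB}$ is defined in the proof of Lemma~1 of \cite{rp}, and
how it is used in Corollary~1 and equation~(11) there. In
Section~\ref{sec:variant} we consider what changes if the reduced forest keeps
the tuning parameters of sample size $n$.

\section{Residual Variance Estimation}

For $\mathbf v\in\R^n$ with mean $\bar v$, denote the sample standard
deviation by
\[
s(\mathbf v)=\Big(\frac1n\sum_{i=1}^n(v_i-\bar v)^2\Big)^{1/2}.
\]
Let $\be$ be the vector of errors $\epsilon_i=Y_i-m(\X_i)$, and let $\hat\be$
be the vector of OOB residuals $\hat\epsilon_i=Y_i-m_n^{OOB}(\X_i)$. The
estimator of \cite{rp} is
\[
\hat\sigma_{RF}^2=s(\hat\be)^2.
\]
The following is Theorem~1 of \cite{rp}, with a finite-sample bound added.

\begin{theorem}\label{main}
In Model \eqref{model}, for every $n\ge2$,
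\begin{equation}\label{bound}
\E\big|\hat\sigma_{RF}^2-s(\be)^2\big|\le 2\sigma\sqrt{r_{n-1}}+r_{n-1}.
\end{equation}
If \eqref{cons} holds, then $\E|\hat\sigma_{RF}^2-\sigma^2|\to0$ and
$\E[\hat\sigma_{RF}^2]\to\sigma^2$ as $n\to\infty$.
\end{theorem}

\begin{remark}[Scope and Rate]
(a) The proof applies to the leave-one-out residuals of any regression
estimator satisfying \eqref{cons}. It also allows heteroscedastic errors: for
$m(\X)=\E[Y\mid\X]$, the limit is $\E[\Var(Y\mid\X)]$.

(b) If $\E[\epsilon^4]<\infty$, then
$\E|s(\be)^2-\sigma^2|\le\sqrt{\Var(\epsilon^2)/n}+\sigma^2/n$. Under
\eqref{cons}, the $L_1$-error of $\hat\sigma_{RF}^2$ is then
$O(\sqrt{r_{n-1}}+n^{-1/2})$.
\end{remark}

\subsection{Estimation with Unchanged Tuning Parameters}\label{sec:variant}

This subsection is not needed for Theorem~\ref{main}. Let $\xi_i$ be the
indicator that the resample omits observation $i$, and put
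$p_n=\E_\Theta[\xi_i]$. Thus $p_n=(1-1/n)^{a_n}$ with replacement and
$p_n=1-a_n/n$ without. Assume $p_n>0$. If we grow $M$ trees and average those
that omit $i$, the strong law of large numbers gives, as $M\to\infty$, the
limit
\[
\tilde m_{n,i}(\x)=\E_\Theta[m_n(\x;\Theta,\D_n)\mid\xi_i=1].
\]
Let $\tilde\sigma_{RF}^2$ be the sample variance of the residuals
$Y_i-\tilde m_{n,i}(\X_i)$.

The function $\tilde m_{n,i}$ is again an infinite forest on $\D_n^{-i}$, and
\cite{rp} identifies it with \eqref{oob}. Strictly speaking, its parameters
are $(a_n,t_n)$ rather than $(a_{n-1},t_{n-1})$, a distinction kept in the OOB
risk bounds of \cite{benard}. Theorem~\ref{main} therefore applies verbatim to
$\tilde\sigma_{RF}^2$ when \eqref{cons} is assumed for the shifted sequence
$(a_{n+1},t_{n+1})$. The shift costs nothing in the example that motivates
\cite{rp}, namely Theorem~1 of \cite{scornet}, whose conditions
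$a_n,t_n\to\infty$ and $t_n(\log a_n)^9/a_n\to0$ are invariant under it. For
the usual resampling schemes, the unshifted hypothesis is also enough.

\begin{theorem}\label{variant}
Assume \eqref{model}, \eqref{cons} and
\begin{equation}\label{maxcond}
\delta_n:=\frac{\E[\max_{i\le n}Y_i^2]}{np_n}\longrightarrow0.
\end{equation}
Then $\tilde\sigma_{RF}^2\to\sigma^2$ in $L_1$. Condition \eqref{maxcond}
always holds for sampling with replacement. For sampling without replacement,
it holds if $\limsup a_n/n<1$, or if $Y$ is bounded and $n-a_n\to\infty$.
\end{theorem}

The extra ingredient is a form of the stability inequality for bagging of
Soloff, Barber and Willett \cite{sbw1}, \cite[Theorem~6]{sbw2}, which we
reprove. Stability of random forests with unbounded responses was studied by
Wang, Wu and Nettleton \cite{wang}.

\begin{remark}[The Role of Condition \eqref{maxcond}]
For general bagged rules, Theorem~\ref{variant} fails without
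\eqref{maxcond}. Take $m=0$, uniform errors in $\{-1,1\}$ and subsamples of
size $n-1$. Replace the tree by the product of the responses in its subsample,
and put $\Pi=Y_1\cdots Y_n$. The bagged rule is $\Pi\bar Y$, so $r_n=1/n$. The
residuals, however, are $(1-\Pi)Y_i$, and with probability $1/2$ they all
vanish. We do not decide whether \eqref{maxcond} can be dropped from
Theorem~\ref{variant} for CART trees. Theorem~\ref{main} needs no such
condition.
\end{remark}

\section{Conclusion}

The sample standard deviations of the OOB residuals and of the true errors
differ by at most $\sqrt{r_{n-1}}$ in $L_2$. Together with the law of large
numbers, this gives the consistency theorem of Ramosaj and Pauly. The
dependence among the residuals never has to be examined.

\section{Appendix}

We use the law of large numbers in $L_1$: if $U_1,U_2,\dots$ are i.i.d.,
nonnegative and integrable, then $\E|n^{-1}\sum_{i=1}^nU_i-\E[U_1]|\to0$.
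(Writing $U_i=\min(U_i,K)+(U_i-K)_+$ bounds this expectation by
$K/\sqrt n+2\E[(U_1-K)_+]$. Let $n\to\infty$ and then $K\to\infty$.)

\begin{proof}[Proof of Theorem \ref{main}]
The number $\sqrt n\,s(\mathbf v)$ is the Euclidean distance from $\mathbf v$
to the line of constant vectors. Hence $s$ is a seminorm and
$s(\mathbf v)^2\le n^{-1}\sum_i v_i^2$. In particular,
$\E[s(\be)^2]\le\sigma^2$.

Put $\bD=\hat\be-\be$, so that $\Delta_i=m(\X_i)-m_{n-1}(\X_i;\D_n^{-i})$.
Since $(\X_i,\D_n^{-i})$ has the same law as $(\X,\D_{n-1})$, we have
$\E[\Delta_i^2]=r_{n-1}$, and so $\E[s(\bD)^2]\le r_{n-1}$. The triangle
inequality gives $|s(\hat\be)-s(\be)|\le s(\bD)$. Factoring the difference of
squares and applying the Cauchy--Schwarz inequality,
\[
\E\big|s(\hat\be)^2-s(\be)^2\big|
\le\E\big[s(\bD)\,\big(2s(\be)+s(\bD)\big)\big]
\le2\sigma\sqrt{r_{n-1}}+r_{n-1}.
\]
This is \eqref{bound}, and the right side tends to zero under \eqref{cons}.

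Finally, $s(\be)^2=n^{-1}\sum_i\epsilon_i^2-\bar\epsilon^{\,2}\to\sigma^2$ in
$L_1$, by the law of large numbers and $\E[\bar\epsilon^{\,2}]=\sigma^2/n$.
Therefore
$|\E[\hat\sigma_{RF}^2]-\sigma^2|\le\E|\hat\sigma_{RF}^2-\sigma^2|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{variant}]
We begin with the covariance argument of \cite{sbw1}. Fix $\D_n$ and $\x$, and
put
\[
T=m_n(\x;\Theta,\D_n),\qquad
d_i=\tilde m_{n,i}(\x)-m_n(\x;\D_n),\qquad
V=\sum_{i=1}^n d_i\xi_i.
\]
By definition, $\Cov_\Theta(T,\xi_i)=p_nd_i$. For $i\ne j$, the number
$q_n=\E_\Theta[\xi_i\xi_j]$ equals $(1-2/n)^{a_n}$ with replacement and
$p_n(1-a_n/(n-1))$ without. In both cases $0\le q_n\le p_n^2$, so
\[
\Var_\Theta(V)=(p_n-q_n)\sum_i d_i^2+(q_n-p_n^2)\Big(\sum_i d_i\Big)^2
\le p_n\sum_i d_i^2.
\]
By the Cauchy--Schwarz inequality,
\[
\Big(p_n\sum_i d_i^2\Big)^2=\Cov_\Theta(T,V)^2
\le\Var_\Theta(T)\cdot p_n\sum_i d_i^2.
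\]
Thus $p_n\sum_i d_i^2\le\Var_\Theta(T)\le\max_iY_i^2$. Setting $\x=\X$ and
taking expectations,
\begin{equation}\label{stab}
\frac1n\sum_{i=1}^n\E\big[(\tilde m_{n,i}(\X)-m_n(\X;\D_n))^2\big]\le\delta_n.
\end{equation}

The function $\tilde m_{n,i}$ depends on the data only through $\D_n^{-i}$,
and $(\X_i,\D_n^{-i})$ has the same law as $(\X,\D_n^{-i})$. By \eqref{stab},
\[
\frac1n\sum_{i=1}^n\E\big[(\tilde m_{n,i}(\X_i)-m(\X_i))^2\big]
=\frac1n\sum_{i=1}^n\E\big[(\tilde m_{n,i}(\X)-m(\X))^2\big]
\le2r_n+2\delta_n.
\]
The proof of Theorem~\ref{main} now applies with
$\Delta_i=m(\X_i)-\tilde m_{n,i}(\X_i)$ and with $2r_n+2\delta_n$ in place of
$r_{n-1}$.

It remains to check \eqref{maxcond} in the listed cases. For every $K>0$ we
have $\E[\max_iY_i^2]\le K+n\E[(Y^2-K)_+]$, so $\E[\max_iY_i^2]=o(n)$. Hence
\eqref{maxcond} holds whenever $\liminf p_n>0$. This covers sampling with
replacement, where $p_n\ge(1-1/n)^n\ge1/4$, and sampling without replacement
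when $\limsup a_n/n<1$. In the last case the numerator of $\delta_n$ is
bounded and $np_n=n-a_n\to\infty$.
\end{proof}

\end{document}
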